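# A Metropolis Law for U-Turns in Flow Matching Between Narrow Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting the source distribution to the data is an increasingly common way to ease flow matching. We ask what the fit does to the sampling trajectories when the coupling is not designed with it. We study the exact velocity field between two Gaussian mixtures of width $\varepsilon\to0$ whose centers lie on the same finite union of compact manifolds. We assume a non-crossing condition, which holds generically in $\mathbb R^d$ when the manifolds have dimension at most $k$ and $d\ge 2k+2$. In the limit, every trajectory either is straight or travels halfway to a target point and returns. When the component shapes match, the returning mass is exactly the symmetric part of the coupling. For the independent coupling, the probability of a U-turn is then a Metropolis–Hastings acceptance probability, and a perfect fit is asymptotically the least straight source of its variance. For centers with continuous densities, we also compute the limit when means and covariances are misfitted. Finally, for a source with $m$ centers sampled from a $k$-dimensional data manifold, the flow passes from straight to maximally bent at $m\asymp\varepsilon^{-k}$.

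## 1. Introduction

Mixture-Modeling Flow Matching (MM-FM), due to Luo et al. [1], changes two ingredients of flow matching. It replaces the Gaussian source by a Gaussian mixture model (GMM) fitted to the target, and it pairs samples within a mode. Luo et al. bound the straightness and length of the resulting trajectories.

Their toy experiments also test the first ingredient alone, with a curious outcome. Under the independent coupling, the fitted source is no straighter than the Gaussian one. In the most separated setting its score is 4.651 against 4.245, where lower is straighter [1, Tab. 5]. This suggests a question: *can a source bend the flow precisely because it fits the target, and by how much?*

We answer this question for narrow components. When source and target occupy the same places, the mass moving from $x$ to $y$ meets the mass moving from $y$ to $x$ head-on at time $1/2$. This collision occurs in every ambient dimension, and we determine its outcome. Under the non-crossing condition (Assumption 1) and as the width tends to zero, our contributions are the following.

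- **A reflection law.** For matched shapes and any coupling $\pi$ of the centers, the mass that turns back is the minimum of $\pi$ and its transpose (Theorem 3.1). For independent centers this is the Metropolis rule (Corollary 3.2).
- **The effect of misfit.** For continuous densities and unmatched shapes, the returning mass is an explicit overlap of two projected Gaussians (Theorem 3.3).
- **A transition in the number of modes.** For independently coupled sources with randomly sampled centers, more modes give more U-turns. We identify the critical scale and the transition curve (Theorem 3.4).

## 2. Background and Related Works

**Flow matching.** Given a coupling $(X_0,X_1)$ of a source $p$ and a target $q$, put $X_t=(1-t)X_0+tX_1$ and $u_t(z)=\mathbb E[X_1-X_0\mid X_t=z]$. The sampler solves $\dot Z_t=u_t(Z_t)$ with $Z_0\sim p$. Our fields are smooth with linear growth, so the flow is well defined and invertible, and $Z_t$ has the law of $X_t$ [2, 3]. As in [1],
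$$\mathrm{Straightness}=\mathbb E\Big[\int_0^1|\dot Z_t|^2dt-|Z_1-Z_0|^2\Big],\qquad \mathrm{Len}=\mathbb E\int_0^1|\dot Z_t|\,dt .$$
We write $\mathrm{Var}$ for the trace of the covariance.

**Crossing paths.** That the flow rewires crossing interpolation lines goes back to Liu et al. [3]. Shrestha and Fu [4] describe a reflection between two crossing clusters. If $p=q$ and the coupling is independent, then $u_{1-t}=-u_t$, so every trajectory retraces itself. This symmetry underlies the models of Shlenskii et al. [5], who attribute it to Wang et al. It does not determine the outcome when $p\ne q$.

**Theory of straightness.** Tsimpos and Marzouk [6] show, under regularity assumptions, that exactly straight flows of affine interpolants require deterministic couplings. Bansal et al. [7] and Pham et al. [8] study when a second round of rectification is straight. To our knowledge, the limiting trajectory laws below have not been obtained before. Section 6 compares the closest results.

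## 3. Theoretical Results

### 3.1. Setup

Let $M\subset\mathbb R^d$ be a finite disjoint union of compact connected $C^1$ submanifolds without boundary, each of dimension at most $k$. Single points are allowed. Write $T_x$ for the tangent space at $x$. Write $\mathrm{vol}$ for the volume measure, which gives mass one to each isolated point.

A *label* is a pair $\theta=(x,y)\in M^2$. Its reversal, velocity and chord are
$$\theta^*=(y,x),\qquad V_\theta=y-x,\qquad \ell_\theta(t)=(1-t)x+ty .$$
Let $\pi$ be a probability measure on $M^2$ and let $\pi^*$ be its image under reversal. Draw $\theta\sim\pi$ and then, independently given $\theta$,
$$X_0\sim\mathcal N\big(x+\varepsilon b(x),\,\varepsilon^2A(x)\big),\qquad X_1\sim\mathcal N\big(y,\,\varepsilon^2B(y)\big).\tag{3.1}$$
Here $b,A,B$ are continuous, and $A,B$ are positive definite. Finite $M$ gives ordinary GMMs. A product measure $\pi$ gives the independent coupling, and a measure on the diagonal gives the mode coupling in the form of [1, Lemma 6.1].

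Call $\theta=(x,y)$ with $x\neq y$ *regular* if:

- **(R1)** whenever $\ell_{\theta'}(t)=\ell_\theta(t)$ with $\theta'\in M^2$ and $0<t<1$, either $\theta'=\theta$ or $(\theta',t)=(\theta^*,\frac12)$;
- **(R2)** the sum $T_x+T_y+\mathbb RV_\theta$ is direct.

**Assumption 1.** *$\pi$-almost every label off the diagonal is regular.*

For finite $M$, it suffices that distinct unordered pairs of centers never have parallel differences. Proposition 3.5 treats the general case.

Let $r\le\pi$ be a measure. We say that **the flow reflects $r$** if, as $\varepsilon\to0$, $Z$ converges in law in $H^1([0,1];\mathbb R^d)$ to the path given by
$$t\mapsto\ell_\theta(t)\ \text{ with weight }(\pi-r)(d\theta),\qquad t\mapsto\ell_\theta(\min\{t,1-t\})\ \text{ with weight }r(d\theta).$$
The second path is a U-turn. The two paths coincide on the diagonal, so the value of $r$ there is immaterial. Jensen's inequality bounds $\mathbb E|\dot Z_t|^4$ uniformly in $t$ and $\varepsilon\le1$. Reflection of $r$ therefore implies
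$$\mathrm{Straightness}\to\int|x-y|^2\,dr,\qquad \mathrm{Len}\to\int|x-y|\,d\pi.\tag{3.2}$$

### 3.2. The Reflection Law

**Theorem 3.1.** *Under Assumption 1, suppose that $b$ and $A-B$ are constant on $M$. Then the flow reflects $\pi\wedge\pi^*$.*

No density is required, so $\pi$ may be discrete, smooth or fractal. The geometry of $M$ does not enter the answer.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\pi=\bar p\otimes\bar q$, where $\bar p,\bar q$ have densities $f,g$ with respect to a common measure.*

1. *In the limit, a trajectory leaves $x\sim\bar p$ toward an independent $y\sim\bar q$ and turns back with probability*
$$\alpha(x,y)=\min\Big\{1,\frac{f(y)g(x)}{f(x)g(y)}\Big\}.$$
2. *If $\bar p=\bar q$, then $\mathrm{Straightness}\to2\,\mathrm{Var}(\bar q)$. This is the largest possible limit for independently coupled sources whose variance tends to $\mathrm{Var}(\bar q)$.*
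3. *If $\bar q$ has $m$ atoms, an independently coupled isotropic Gaussian source of total variance $\mathrm{Var}(\bar q)$ has $\limsup\mathrm{Straightness}\le2\,\mathrm{Var}(\bar q)\sqrt{2\log m/d}$.*

The function $\alpha$ is the acceptance probability of the Metropolis–Hastings sampler with proposal $\bar q$ and invariant law $\bar p$ [9]. The flow thus completes its journey with the probability that this sampler rejects. By (3.2), the limiting straightness is the sampler's expected squared jump distance.

### 3.3. Imperfect Fits

Let $\gamma_\theta$ be the density of $\mathcal N\big(\frac12b(x),\frac14(A(x)+B(y))\big)$. Put $N_\theta=(T_x+T_y+\mathbb RV_\theta)^\perp$, and let $\gamma_\theta^\perp$ be the density of the orthogonal projection of this Gaussian onto $N_\theta$. If $N_\theta=\{0\}$, we equip it with unit mass.

**Theorem 3.3.** *Under Assumption 1, suppose that $\pi$ has a continuous density $\omega$ with respect to $\mathrm{vol}\otimes\mathrm{vol}$. For any $b,A,B$ as in (3.1), the flow reflects the measure with density*
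$$\theta\mapsto\int_{N_\theta}\min\big\{\omega(\theta)\gamma^\perp_\theta(n),\ \omega(\theta^*)\gamma^\perp_{\theta^*}(n)\big\}\,dn .$$

Fitting errors therefore matter only in directions normal to the chord and to both tangent spaces.

Next we approximate a manifold by finitely many modes. Let $M$ be connected of dimension $k\ge1$, and let $\bar q=g\,\mathrm{vol}$ with $g$ continuous and positive. Draw $\mu_1,\dots,\mu_m$ independently from $\bar q$, and couple independently
$$p=\frac1m\sum_{i=1}^m\mathcal N(\mu_i,\varepsilon^2I),\qquad q=\bar q*\mathcal N(0,\varepsilon^2I).$$
For regular $\theta$ and $0<\lambda<\infty$, let $\Pi_x,\Pi_y$ be independent Poisson processes on $T_x,T_y$ with intensities $\lambda g(x),\lambda g(y)$. Let $S_x$ be the sum
$$\sum_{a\in\Pi_x}\exp\big(-\tfrac14\operatorname{dist}(a,\,T_y+\mathbb RV_\theta)^2\big)$$
divided by its mean, and define $S_y$ symmetrically. Set $\alpha_\lambda(\theta)=\mathbb E\min\{S_x,S_y\}$, $\alpha_0=0$ and $\alpha_\infty=1$.

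**Theorem 3.4.** *Suppose that $\pi=\bar q\otimes\bar q$ satisfies Assumption 1 and that $m\varepsilon^k\to\lambda\in[0,\infty]$. Then the flow, averaged over the centers, reflects $\alpha_\lambda\pi$. For each regular $\theta$, $\alpha_\lambda(\theta)$ is nondecreasing in $\lambda$, tends to $0$ as $\lambda\to0$, and tends to $1$ as $\lambda\to\infty$.*

The limiting expected straightness thus rises from $0$ to $2\,\mathrm{Var}(\bar q)$ as the modes begin to cover the manifold.

Finally, Assumption 1 is generic when the ambient dimension is large enough.

**Proposition 3.5.** *Let $d\ge2k+2$, and let $M$ and $\pi$ be as in Section 3.1, without Assumption 1. For Lebesgue-almost every polynomial map $P:\mathbb R^d\to\mathbb R^d$ of degree at most three near the identity, $P(M)$ and $(P\times P)_\#\pi$ satisfy Assumption 1.*

## 4. Proofs

The theorems share three lemmas. The first confines all bending to a short time window, the second lists the possible limits, and the third solves the collision.

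To cover Theorem 3.4, we draw labels from a random probability measure $\pi_\varepsilon$ with $\mathbb E\pi_\varepsilon=\pi$. The velocity field and all posteriors are computed given $\pi_\varepsilon$, and other expectations average over it. In Theorems 3.1 and 3.3, $\pi_\varepsilon=\pi$. Assumption 1 is in force in Lemmas 4.1–4.3.

Given $\theta$, $X_t$ has a Gaussian density $\rho_\theta$ with covariance $\varepsilon^2\Sigma_t$, where $\Sigma_t=(1-t)^2A(x)+t^2B(y)$. With $\xi=(z-\ell_\theta(t))/\varepsilon$, its conditional velocity is
$$v_\theta=V_\theta-\varepsilon b(x)+\varepsilon\big(tB(y)-(1-t)A(x)\big)\Sigma_t^{-1}\big(\xi-(1-t)b(x)\big).$$
We have $\partial_t\rho_\theta+\nabla\cdot(\rho_\theta v_\theta)=0$ and
$$|v_\theta-V_\theta|\le C\varepsilon(1+|\xi|),\qquad|\nabla v_\theta|\le C,\qquad|\nabla\log\rho_\theta|\le C(1+|\xi|)/\varepsilon.\tag{4.1}$$
The density of $X_t$ is $\rho=\int\rho_\theta\,d\pi_\varepsilon$, and $\rho u=\int\rho_\theta v_\theta\,d\pi_\varepsilon$.

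Put $t_\pm=\frac12\pm K\varepsilon$. A random quantity $Q$ is *negligible* if $\lim_{K\to\infty}\limsup_{\varepsilon\to0}\mathbb E|Q|=0$.

**Lemma 4.1.** *[Free flight] The quantities*
$$u_{t_\pm}(X_{t_\pm})-V_\theta,\qquad\int_0^{1/2}|\dot Z_t-\dot Z_{t_-}|^2dt,\qquad\int_{1/2}^1|\dot Z_t-\dot Z_{t_+}|^2dt$$
*are negligible. Moreover, the minimal training loss $\int_0^1\mathbb E|X_1-X_0-u_t(X_t)|^2dt$ tends to zero.*

*Proof.* Fix $\delta\in(0,\frac12)$. By Assumption 1, inner regularity and Lemma 4.4, there is a Lipschitz cutoff $\chi:M^2\to[0,1]$ with two properties. First, $\varphi(\theta)=\chi(\theta)V_\theta$ satisfies $\int|\varphi-V_\theta|\,d\pi\le\delta$. Second, (4.8) holds uniformly for $\theta\in\operatorname{supp}\chi$. Below, $t\in[\delta,1-\delta]$, and constants may depend on $\delta$.

Let $a_t(z)=\mathbb E[\varphi(\theta)\mid X_t=z]$. By (4.1),
$$\mathbb E|a_t(X_t)-u_t(X_t)|\le\delta+C\varepsilon.\tag{4.2}$$
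For each coordinate of $a$ and $\varphi$, the continuity equations give
$$\rho\,(\partial_ta+u\cdot\nabla a)=-\nabla\cdot\Big[\frac1{2\rho}\iint(\varphi(\theta)-\varphi(\theta'))(v_\theta-v_{\theta'})\rho_\theta\rho_{\theta'}\,d\pi_\varepsilon\,d\pi_\varepsilon\Big].$$
Indeed, the bracket is $\rho$ times the posterior covariance of $\varphi(\theta)$ and $v_\theta$.

Let $\theta,\theta',\theta''$ be conditionally independent posterior samples given $X_t$, with corresponding residuals $\xi,\xi',\xi''$. Put $\Xi=1+|\xi|+|\xi'|+|\xi''|$. Given its own label, each residual is Gaussian with bounded mean and covariance. Hence $\mathbb Ee^{c\Xi^2}\le C$.

Expand the divergence above, using (4.1) and $\nabla\log\rho=\mathbb E[\nabla\log\rho_{\theta''}\mid X_t]$. Since $Z_t$ has the law of $X_t$,
$$\mathbb E\Big|\frac d{dt}a_t(Z_t)\Big|\le C\,\mathbb E\Big[|\varphi(\theta)-\varphi(\theta')|\Big(\Xi^2+\frac{|\theta-\theta'|}\varepsilon\,\Xi\Big)\Big].$$
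We always have $|\ell_\theta(t)-\ell_{\theta'}(t)|\le\varepsilon\Xi$. If $\varphi(\theta)\ne\varphi(\theta')$, one of the two labels lies in $\operatorname{supp}\chi$. Then (4.8) forces either $|\theta-\theta'|\le C\varepsilon\Xi$ or $|t-\frac12|\le C\varepsilon\Xi$. The integrand is at most $C\varepsilon\Xi^3$ in the first case and at most $C\Xi^2/\varepsilon$ in the second. Thus
$$\mathbb E\Big|\frac d{dt}a_t(Z_t)\Big|\le C\varepsilon+\frac C\varepsilon e^{-c(t-1/2)^2/\varepsilon^2}.\tag{4.3}$$
The same alternative gives
$$\mathbb E|a_t(X_t)-\varphi(\theta)|\le\mathbb E|\varphi(\theta')-\varphi(\theta)|\le C\varepsilon+Ce^{-c(t-1/2)^2/\varepsilon^2}.\tag{4.4}$$

Since $\delta$ is arbitrary, (4.2) and (4.4) show that $u_{t_\pm}(X_{t_\pm})-V_\theta$ is negligible. They also give $u_t(X_t)-V_\theta\to0$ in $L^1$ for fixed $t\notin\{0,\frac12,1\}$. With the fourth-moment bound, this proves the claim about the loss.

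For $t\in[\delta,t_-]$, integrating (4.3) and using (4.2) yields
$$\mathbb E|\dot Z_t-\dot Z_{t_-}|\le2\delta+C\varepsilon+Ce^{-cK^2}.$$
The remaining times in $[0,\frac12]$ have measure $\delta+K\varepsilon$. Let $\varepsilon\to0$, $K\to\infty$ and $\delta\to0$, in that order. The fourth-moment bound controls the remaining times and upgrades $L^1$ to $L^2$. The argument on $[\frac12,1]$ is identical. □

For a path $z$, define its incoming and outgoing labels by
$$\mathrm{in}(z)=(z_0,\ 2z_{1/2}-z_0),\qquad\mathrm{out}(z)=(2z_{1/2}-z_1,\ z_1).$$

**Lemma 4.2.** *[Possible limits] Every sequence $\varepsilon\to0$ has a subsequence along which the flow reflects a measure $r\le\pi$ that vanishes on the diagonal and satisfies $r=r^*$.*

*Proof.* By Lemma 4.1, the $H^1$ distance from $Z$ to the broken line through $Z_0,Z_{1/2},Z_1$ tends to zero in probability.

We may realize $Z$ as the trajectory through $X_{t_-}$ at time $t_-$. In this realization, Lemma 4.1 shows that $\mathrm{in}(Z)-\theta$ is negligible. If we instead use the trajectory through $X_{t_+}$, then $\mathrm{out}(Z)-\theta$ is negligible. The law of $Z$ does not depend on $K$, so both labels converge in law to $\pi$.

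Along a subsequence, $Z$ therefore converges to a broken line whose two labels have law $\pi$ and share their midpoint. If either label is off the diagonal, (R1) shows that they are equal or reverses of each other. If both are diagonal, they are equal. Let $r$ be the law of the incoming label restricted to the event that they differ. The outgoing label has law $\pi-r+r^*$. This equals $\pi$, so $r=r^*$. □

To identify $r$, we magnify the collision. Let $\theta\sim\pi_\varepsilon$ be off the diagonal, and choose a normalization $\kappa_\varepsilon(\theta)>0$. Let $\nu_+^\varepsilon$ and $\nu_-^\varepsilon$ be the images of $\kappa_\varepsilon\pi_\varepsilon$ under
$$\theta'\mapsto(\theta'-\theta)/\varepsilon\qquad\text{and}\qquad\theta'\mapsto(\theta'-\theta^*)/\varepsilon,$$
respectively. Put $\Gamma_\varepsilon=\int(1+|h|)^{-2d-1}\,d(\nu^\varepsilon_++\nu^\varepsilon_-)(h)$. For $h=(h_0,h_1)\in\mathbb R^{2d}$, write $\bar h=(h_0+h_1)/2$.

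**Lemma 4.3.** *[Collision] Suppose that the flow reflects $r$ along a sequence $\varepsilon\to0$. On the event that $\theta$ is off the diagonal, suppose that $\Gamma_\varepsilon$ is tight and that $(\theta,\nu^\varepsilon_+,\nu^\varepsilon_-)$ converges in law to $(\theta,\nu_+,\nu_-)$, with $\nu_+\ne0$ almost surely. Measures carry the vague topology. Given the limit, draw $\zeta\sim\gamma_\theta$ and define*
$$F_+(w)=\int\gamma_\theta(w-\bar h)\,d\nu_+,\qquad F_-(w)=\int\gamma_{\theta^*}(w-\bar h)\,d\nu_-,$$
$$\eta_\pm(s)=F_\pm(\zeta+sV_\theta),\qquad L_\pm=\int_{\mathbb R}\eta_\pm,\qquad H=\int_{-\infty}^0\eta_+ .$$
*Then $0<H<L_+<\infty$, and off the diagonal*
$$\mathbb P(\theta\in\cdot\,,\ H<L_-)\ \le\ r\ \le\ \mathbb P(\theta\in\cdot\,,\ H\le L_-).\tag{4.5}$$

In words, a particle turns back when the oncoming mass on its line exceeds the mass behind it in its own stream.

*Proof.* Fix $K$ and realize $Z$ through $X_{t_-}=\ell_\theta(t_-)+\varepsilon\zeta_\varepsilon$. The trajectory is determined by $\theta$, $\nu_+^\varepsilon$ and $\zeta_\varepsilon$. After passing to a subsequence, Skorokhod's theorem lets us assume that
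$$(\theta_\varepsilon,\nu_\pm^\varepsilon,\zeta_\varepsilon)\to(\theta,\nu_\pm,\zeta)$$
almost surely, with $\Gamma_\varepsilon$ converging to a finite limit. The label $\theta$ is almost surely regular. Write $V=V_\theta$.

The measures $\nu_+$ and $\nu_-$ are supported on $T_x\times T_y$ and $T_y\times T_x$, and they have polynomial growth. On their supports, (R2) gives $|sV-\bar h|\ge c(|s|+|h|)$. Hence $F_\pm$ are smooth and $\eta_\pm(s)\le Ce^{-cs^2}$. Also $\eta_+>0$, and $\eta_->0$ unless $L_-=0$. In particular $0<H<L_+<\infty$.

*The limiting field.* Put $t=\frac12+\varepsilon\tau$ and $z=\ell_{\theta_\varepsilon}(\frac12)+\varepsilon w$, with $(\tau,w)$ in a compact set. Uniformly for bounded $h$,
$$\begin{aligned}\theta'=\theta_\varepsilon+\varepsilon h:&\qquad\varepsilon^d\rho_{\theta'}\to\gamma_\theta(w-\tau V-\bar h),&v_{\theta'}&\to V,\\ \theta'=\theta^*_\varepsilon+\varepsilon h:&\qquad\varepsilon^d\rho_{\theta'}\to\gamma_{\theta^*}(w+\tau V-\bar h),&v_{\theta'}&\to-V.\end{aligned}$$
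By (4.8), labels at distance at least $R\varepsilon$ from both $\theta_\varepsilon$ and $\theta_\varepsilon^*$ contribute at most $C\Gamma_\varepsilon e^{-cR^2}$ to $\kappa_\varepsilon\varepsilon^d\rho$ and to $\kappa_\varepsilon\varepsilon^d\rho u$. Therefore, locally uniformly,
$$u_t(z)\to\frac{F_+(w-\tau V)-F_-(w+\tau V)}{F_+(w-\tau V)+F_-(w+\tau V)}\,V .$$
This field is smooth, bounded and parallel to $V$. By continuous dependence for ODEs, the rescaled trajectory converges on $[-K,K]$ to $\zeta+s(\tau)V$, where
$$s'=\frac{\eta_+(s-\tau)-\eta_-(s+\tau)}{\eta_+(s-\tau)+\eta_-(s+\tau)},\qquad s(-K)=-K.\tag{4.6}$$
In particular $\dot Z_{t_+}\to\beta_KV$, with $\beta_K=s'(K)\in[-1,1]$.

*The outcome.* Differentiation shows that $\int_{-\infty}^{s-\tau}\eta_++\int_{-\infty}^{s+\tau}\eta_-$ is conserved along (4.6). With $s_K=s(K)$, this gives
$$\int_{-\infty}^{s_K-K}\eta_++\int_{-\infty}^{s_K+K}\eta_-=H+\int_{-\infty}^{-2K}\eta_-\ \longrightarrow\ H\quad(K\to\infty).\tag{4.7}$$
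Because $0<H<L_+$, the quantity $s_K+K$ is bounded below and $s_K-K$ is bounded above.

- If $H<L_-$, then (4.7) also bounds $s_K+K$ above. So $\eta_-(s_K+K)$ stays away from zero while $\eta_+(s_K-K)\to0$, and $\beta_K\to-1$.
- If $H>L_-$, then (4.7) also bounds $s_K-K$ below, and in the same way $\beta_K\to1$.

Let $\psi\ge0$ be continuous with compact support off the diagonal. Both $\mathrm{in}(Z)-\theta$ and $V_{\mathrm{out}(Z)}-\dot Z_{t_+}$ are negligible, so
$$\int\psi\,dr=\lim_{\varepsilon\to0}\mathbb E\Big[\psi(\mathrm{in}(Z))\min\Big\{1,\frac{|V_{\mathrm{out}(Z)}-V_{\mathrm{in}(Z)}|}{2|V_{\mathrm{in}(Z)}|}\Big\}\Big]=\lim_{K\to\infty}\mathbb E\Big[\psi(\theta)\frac{1-\beta_K}2\Big].$$
Fatou's lemma, applied in both directions, gives (4.5). □

**Proof of Theorem 3.1.** Take a subsequence and a measure $r$ as in Lemma 4.2. It suffices to show that $r=\pi\wedge\pi^*$ off the diagonal.

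Let $\hat\pi=\pi+\pi^*$, and choose a version of $\sigma=d\pi/d\hat\pi$ with $\sigma(\theta^*)=1-\sigma(\theta)$. Take $\kappa_\varepsilon=1/\hat\pi(\mathbb B(\theta,\varepsilon))$, where $\mathbb B$ denotes a closed ball. Let $\nu^\varepsilon$ be the image of $\kappa_\varepsilon\hat\pi$ under $\theta'\mapsto(\theta'-\theta)/\varepsilon$. Then
$$d\nu^\varepsilon_+=\sigma(\theta+\varepsilon h)\,d\nu^\varepsilon,\qquad d(\nu^\varepsilon_-)^*=\big(1-\sigma(\theta+\varepsilon h)\big)\,d\nu^\varepsilon.$$

Partition $\mathbb R^{2d}$ into cubes $Q$ of diameter $\varepsilon$. On $Q$ we have $\kappa_\varepsilon\le1/\hat\pi(Q)$. Since $\pi\le\hat\pi$,
$$\int\Gamma_\varepsilon\,d\pi\le\int\sum_Q\sup_{\theta\in Q}\Big(1+\frac{|\theta'-\theta|}\varepsilon\Big)^{-2d-1}d\hat\pi(\theta')\le C .$$
So $\Gamma_\varepsilon$ and $\nu^\varepsilon$ are tight. Along a further subsequence, $(\theta,\sigma(\theta),\nu^\varepsilon)$ converges in law to $(\theta,\sigma(\theta),\nu)$, and $\nu(\mathbb B(0,1))\ge1$.

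The Lebesgue–Besicovitch differentiation theorem holds for every Radon measure on Euclidean space [10]. Together with tightness of $\nu^\varepsilon(\mathbb B(0,R))$, it gives
$$\int_{\mathbb B(0,R)}|\sigma(\theta+\varepsilon h)-\sigma(\theta)|\,d\nu^\varepsilon\to0$$
in probability, for every $R$. Thus Lemma 4.3 applies with $\nu_+=\sigma(\theta)\nu$ and $\nu_-=(1-\sigma(\theta))\nu^*$. Here $\sigma(\theta)>0$ almost surely.

The hypothesis on $b,A,B$ gives $\gamma_\theta=\gamma_{\theta^*}$, and reversal preserves $\bar h$. Hence $L_-=\frac{1-\sigma}\sigma L_+$. On $\{\sigma\le\frac12\}$ we get $H<L_+\le L_-$, so $r=\pi$ there by (4.5). On $\{\sigma>\frac12\}$, the symmetry $r=r^*$ then gives $r=\pi^*$. Altogether $r=\min\{\sigma,1-\sigma\}\hat\pi=\pi\wedge\pi^*$ off the diagonal. □

**Proof of Corollary 3.2.** The density of $\pi\wedge\pi^*$ is $\min\{f(x)g(y),f(y)g(x)\}$. This proves part 1 and, by (3.2), the limit in part 2.

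For any independently coupled source, Jensen's inequality gives
$$\mathrm{Straightness}\le\mathbb E|X_1-X_0|^2-\mathbb E|Z_1-Z_0|^2=2\,\mathbb E\langle Z_0-\mathbb EZ_0,\,Z_1-\mathbb EZ_1\rangle .$$
Cauchy–Schwarz now proves the maximality in part 2.

For part 3, write $Z_0-\mathbb EZ_0=\sqrt{\mathrm{Var}(\bar q)/d}\,G$ with $G$ standard normal. On an enlarged probability space, $Z_1=y+O(\varepsilon)$ in $L^2$, with $y\sim\bar q$. If the atom $y_j$ has mass $c_j$ and $e_j=\mathbb E[G\mid y=y_j]$, then
$$e^{|e_j|^2}\le\mathbb E[e^{\langle e_j,G\rangle}\mid y=y_j]\le e^{|e_j|^2/2}/c_j.$$
Hence $\sum_jc_j|e_j|^2\le2\sum_jc_j\log(1/c_j)\le2\log m$. Conditioning on $y$ before applying Cauchy–Schwarz gives the claim. □

**Proof of Theorem 3.3.** Fix a regular $\theta$ with $\omega(\theta)>0$. Put $j=\dim T_x+\dim T_y$ and $\kappa_\varepsilon=\varepsilon^{-j}$. Balls of radius $R$ about $\theta$ and $\theta^*$ have $\pi$-mass at most $C_\theta R^j$, so $\Gamma_\varepsilon$ is bounded. The measures $\nu_+^\varepsilon$ and $\nu_-^\varepsilon$ converge to $\omega(\theta)$ and $\omega(\theta^*)$ times Lebesgue measure on the respective tangent spaces. Thus Lemma 4.3 applies, and $F_\pm$ are invariant under translation by $T_x+T_y$.

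Using (R2), write $\zeta=e+sV_\theta+n$ with $e\in T_x+T_y$ and $n\in N_\theta$. Integrating out $e$ shows that $(s,n)$ has density proportional to $F_+(n+sV_\theta)$. Given $n$, the variable $H=\int_{-\infty}^sF_+(n+s'V_\theta)\,ds'$ is therefore uniform on $(0,L_+)$. Moreover,
$$L_+=J\,\omega(\theta)\gamma_\theta^\perp(n),\qquad L_-=J\,\omega(\theta^*)\gamma_{\theta^*}^\perp(n),$$
with the same Jacobian constant $J$. Both sides of (4.5) thus have density
$$\omega(\theta)\int_{N_\theta}\gamma_\theta^\perp(n)\min\{1,L_-/L_+\}\,dn,$$
which is the stated expression. Lemma 4.2 gives convergence along the full family. □

**Proof of Theorem 3.4.** Here $\pi_\varepsilon=(\frac1m\sum_i\delta_{\mu_i})\otimes\bar q$, and every $\gamma_\theta$ equals the density $\gamma(w)\propto e^{-|w|^2}$. By exchangeability, take $\theta=(\mu_1,y)$. Given $\theta$, the other centers are still independent with law $\bar q$.

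Choose $\kappa_\varepsilon=m\varepsilon^{-k}$ if $\lambda<\infty$, and $\kappa_\varepsilon=\varepsilon^{-2k}$ otherwise. In both cases
$$\mathbb E[\nu^\varepsilon_\pm(\mathbb B(0,R))\mid\theta]\le C(1+R)^{2k},$$
so $\Gamma_\varepsilon$ is tight.

If $\lambda=\infty$, the law of large numbers makes both $\nu_\pm$ equal to $g(x)g(y)$ times Lebesgue measure. Then $H<L_+=L_-$, and all off-diagonal mass is reflected. If $\lambda<\infty$, the Poisson limit theorem gives
$$\nu_+=(\delta_0+\Pi_x)\otimes g(y)\mathrm{Leb}_{T_y},\qquad\nu_-=\Pi_y\otimes g(x)\mathrm{Leb}_{T_x}.$$
For $\lambda=0$ we get $L_-=0<H$, and nothing is reflected.

Now let $0<\lambda<\infty$. For a configuration $\Lambda\subset T_x$, put
$$F_+(w;\Lambda)=g(y)\sum_{a\in\Lambda}\int_{T_y}\gamma\big(w-\tfrac{a+a'}2\big)\,da',$$
and define $F_-(w;\Lambda')$ symmetrically for $\Lambda'\subset T_y$. For $n\in N_\theta$, let $\tilde L_+(n)$ and $\tilde L_-(n)$ be the integrals over $s$ of $F_+(n+sV_\theta;\Pi_x)$ and $F_-(n+sV_\theta;\Pi_y)$.

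Substitute $\zeta=n+sV_\theta-(a+a')/2$, with $a\in T_x$ and $a'\in T_y$. This translates the two configurations by $a$ and $a'$. By stationarity of the Poisson processes, $\mathbb P(H<L_-\mid\theta)$ is a constant multiple of
$$\int\gamma\big(n+sV_\theta-\tfrac{a+a'}2\big)\ \mathbb P\Big(\int_{-\infty}^sF_+(n+s'V_\theta;\Pi_x+\delta_a)\,ds'<\tilde L_-(n)\Big)\,da\,da'\,ds\,dn .$$
Mecke's formula [11, Theorem 4.1] states that, for nonnegative measurable $\Psi$,
$$\lambda g(x)\int\mathbb E\,\Psi(a,\Pi_x+\delta_a)\,da=\mathbb E\sum_{a\in\Pi_x}\Psi(a,\Pi_x).$$
Applying it gives, for a constant $c_\theta$,
$$\begin{aligned}\mathbb P(H<L_-\mid\theta)&=c_\theta\,\mathbb E\iint F_+(n+sV_\theta;\Pi_x)\,\mathbf 1\Big\{\int_{-\infty}^sF_+(n+s'V_\theta;\Pi_x)\,ds'<\tilde L_-(n)\Big\}\,ds\,dn\\&=c_\theta\int\mathbb E\min\{\tilde L_+(n),\tilde L_-(n)\}\,dn .\end{aligned}$$
The weak inequality $H\le L_-$ gives the same value. Dropping the indicator shows that $c_\theta\int\mathbb E\tilde L_+(n)\,dn=1$.

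Gaussian integration over $T_y+\mathbb RV_\theta$ gives $\tilde L_+(n)=S_x\,\mathbb E\tilde L_+(n)$, and likewise $\tilde L_-(n)=S_y\,\mathbb E\tilde L_-(n)$. The two means agree, since each is $\lambda g(x)g(y)$ times the same Gaussian integral. The probability is therefore $\mathbb E\min\{S_x,S_y\}$, and Lemmas 4.2 and 4.3 give the reflection claim.

It remains to study $\alpha_\lambda$. For $\lambda<\lambda'$, obtain the processes at level $\lambda$ by thinning those at level $\lambda'$. The conditional mean of the thinned pair $(S_x,S_y)$ is the original pair. Concavity of the minimum gives $\alpha_\lambda\le\alpha_{\lambda'}$.

As $\lambda\to\infty$, both variances are $O(1/\lambda)$, so $\alpha_\lambda\to1$. As $\lambda\to0$, realize $\Pi_x$ by dilating a fixed Poisson process by $\lambda^{-1/k}$. The Gaussian decay then gives $S_x\to0$ almost surely. Since $\mathbb ES_x=1$, it follows that $\mathbb E\sqrt{S_x}\to0$. Hence $\alpha_\lambda\le\mathbb E\sqrt{S_x}\,\mathbb E\sqrt{S_y}\to0$. □

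**Proof of Proposition 3.5.** We use a standard transversality argument, in the spirit of [12]. Let $\mathcal P$ be the space of polynomial maps of degree at most three. Those near the identity embed $M$. By Fubini's theorem, it suffices to fix $x\ne y$ and show that $(P(x),P(y))$ is regular for almost every such $P$.

For (R1), let $\theta'=(x',y')$ and $t\in(0,1)$ lie outside the two permitted cases. The signed measure
$$(1-t)(\delta_x-\delta_{x'})+t(\delta_y-\delta_{y'})$$
is then nonzero and has at most four atoms. Cubics interpolate arbitrary values at four points, so integration against this measure maps $\mathcal P$ onto $\mathbb R^d$. The triples $(P,\theta',t)$ for which the integral vanishes thus form a finite union of $C^1$ manifolds, each of dimension at most
$$\dim\mathcal P+2k+1-d<\dim\mathcal P.$$
Their projection to $\mathcal P$ is null.

For (R2), failure means that a Gram determinant, which is polynomial in $P$, vanishes. Cubics interpolate arbitrary values and first derivatives at two points, and $d\ge2k+1$. So this polynomial is not identically zero. □

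### 4.1. Auxiliary lemma

**Lemma 4.4.** *[Separation of chords] Let $\theta_0$ be regular and $0<\delta<\frac12$. There are $c>0$ and a neighborhood $U$ of $\theta_0$ in $M^2$ such that, for $\theta\in U$, $\theta'\in M^2$ and $t\in[\delta,1-\delta]$,*
$$|\ell_\theta(t)-\ell_{\theta'}(t)|\ge c\min\big\{|\theta'-\theta|,\ |\theta'-\theta^*|+|t-\tfrac12|\big\}.\tag{4.8}$$

*Proof.* Otherwise there are $\theta_i\to\theta_0=(x,y)$, $\theta_i'\to\theta'$ and $t_i\to t$ violating (4.8) with $c=1/i$. Then $\ell_{\theta'}(t)=\ell_{\theta_0}(t)$, and (R1) leaves two cases. In both, we use that limits of secant directions at a point of a $C^1$ manifold are tangent.

If $\theta'=\theta_0$, divide by $|\theta_i'-\theta_i|$ and pass to a subsequence. This gives a nonzero $(a,a')\in T_x\times T_y$ with $(1-t)a+ta'=0$, contradicting (R2).

If $\theta'=\theta_0^*$ and $t=\frac12$, use the identity
$$\ell_{\theta_i'}(t_i)-\ell_{\theta_i}(t_i)=(1-t_i)(x_i'-y_i)+t_i(y_i'-x_i)+(1-2t_i)V_{\theta_i}.$$
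Divide by $|\theta_i'-\theta_i^*|+|t_i-\frac12|$ and pass to a subsequence. The limit is a nontrivial relation among $T_y$, $T_x$ and $V_{\theta_0}$, again contradicting (R2). □

## 5. Toy Examples

In these examples $M=\{\mu_1,\dots,\mu_m\}$ and Assumption 1 holds. All values are limits as $\varepsilon\to0$.

**Source and coupling.** Normalize $\mathrm{Var}(\bar q)=1$. Theorem 3.1 and Corollary 3.2 give the following counterpart of the ablation in [1]. The fitted source alone is worse than the Gaussian source whenever $d>2\log m$.

| Source | Coupling | Straightness (↓) |
|---|---|---|
| Isotropic Gaussian of total variance 1 | Independent | at most $2\sqrt{2\log m/d}$ |
| Exact GMM | Independent | $2$ |
| Exact GMM | Mode coupling | $0$ |

**Assignment errors.** Suppose that shapes match and that source mode $i$ is paired with target mode $j$ with probability $\pi_{ij}$, as in (3.1). Then
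$$\mathrm{Straightness}\to\sum_{i,j}\min\{\pi_{ij},\pi_{ji}\}\,|\mu_i-\mu_j|^2.$$
Only mutual confusions bend the flow. One-way errors lengthen the trajectories but leave them straight.

**Errors in the means.** Let $\pi=\pi^*$ and $A=B=I$. Let $\Delta$ be the length of the component of $b(\mu_i)-b(\mu_j)$ orthogonal to $\mu_i-\mu_j$. By Theorem 3.3, the U-turn probability between these modes is $2\Phi(-\Delta/\sqrt8)$, where $\Phi$ is the standard normal distribution function. A relative transverse error of six mode widths reduces it from $1$ to less than $0.04$.

## 6. Further Comparison with Similar Works

Theorem 3.1 of [1] treats a mode coupling whose streams never meet. Our results describe what happens when they do meet, and they show that in this regime the benefit of MM-FM depends on its coupling.

Hertrich et al. [13] give the velocity field of a Gaussian-mixture coupling. They also observe that $X_1=-X_0$ has zero loss but no well-posed flow, and they use added noise to restore well-posedness. Reu et al. [14] show that noiseless training can preserve the pairing across such a crossing. Theorem 3.1 identifies, for every coupling satisfying Assumption 1, the solution that vanishing matched Gaussian noise selects. Theorem 3.3 shows that the selection depends on the shape of the noise. By Lemma 4.1, the minimal training loss vanishes in all these cases, so its limit cannot distinguish straight flows from maximally bent ones.

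Several ingredients are borrowed. The identification of $\pi\wedge\pi^*$ with the Metropolis rule is classical [9]. The magnified measures are tangent measures in the sense of Preiss; see [10]. The conserved quantity in (4.7) is the usual preservation of quantiles by one-dimensional flows. A similar bounce is known for Bohmian trajectories of crossing wave packets [15].

## 7. Limitations

We take $\varepsilon\to0$ with $M$ and $d$ fixed, and we give no convergence rate. The toy experiment in [1] fits six components to a hundred, so it motivates our question but does not test our theorems. Theorem 3.4 concerns random centers and averages over them. It does not cover centers fitted by likelihood maximization.

Assumption 1 cannot be dropped from Theorem 3.1. On the line, let $\bar p$ be uniform on $\{0,1\}$ and $\bar q$ uniform on $\{2,3\}$, coupled independently. Then $\pi\wedge\pi^*=0$, yet the flow is increasing and cannot have independent endpoints in the limit. We do not treat repeated collisions, which can persist under perturbation when $d\le2k+1$.

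Finally, all results concern the exact velocity field. The collision lasts a time of order $\varepsilon$, so a trained network or a coarse solver may fail to resolve it. Which outcome they select is left open.

## References

[1] G. Luo, F. Cole, S. Zhang, Y. Wan, Y. Lu, J. Sun. Flow matching for multimodal distributions. CVPR, 2026.

[2] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[3] X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. ICLR, 2023.

[4] S. Shrestha, X. Fu. Diversified flow matching with translation identifiability. arXiv:2511.05558.

[5] D. Shlenskii, N. Gushchin, L. Novitskiy, D. V. Dylov, A. Korotin. Midpoint generative models. arXiv:2605.29920.

[6] P. Tsimpos, Y. Marzouk. An Eulerian perspective on straight-line sampling. arXiv:2510.11657.

[7] V. Bansal, S. Roy, A. Rinaldo, P. Sarkar. On the convergence and straightness of rectified flow. arXiv:2410.14949.

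[8] T. Pham, S. Roy, A. Rinaldo, P. Sarkar. Setting things straight: On the straightness and non-straightness of two-step rectified flow. arXiv:2610.36090.

[9] L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. Ann. Appl. Probab. 8, 1998.

[10] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[11] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[12] T. Sauer, J. A. Yorke, M. Casdagli. Embedology. J. Stat. Phys. 65, 1991.

[13] J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. NeurIPS, 2025.

[14] T. Reu, S. Dromigny, M. Bronstein, F. Vargas. Gradient variance reveals failure modes in flow-based generative models. NeurIPS, 2025.

[15] B.-G. Englert, M. O. Scully, G. Süssmann, H. Walther. Surrealistic Bohm trajectories. Z. Naturforsch. A 47, 1992.
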